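# Tight Bounds on Eliciting Fine-Tuned Behavior from Retrieved Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Prompting with retrieved examples is a common substitute for supervised fine-tuning. Sharma (2025) proposed that $O(l\log V\,\varepsilon^{-2}\log\frac1\delta)$ examples per query reproduce a fine-tuned text generator within error $\varepsilon$, where $l$ is the output length, $V$ the vocabulary size and $\delta$ the failure probability. The proposed bound for binary linear classifiers was $O(\varepsilon^{-2}\log\frac1\delta)$. We determine the optimal numbers for log-linear fine-tuning with ridge penalty $\lambda$, when the prompted model behaves like the model trained on its prompt. Text generation takes $\Theta(\sqrt l/(\lambda^{3/2}\varepsilon))$ examples, with no dependence on dimension or vocabulary. The lower bound holds even if the examples, their weights and the penalty are chosen after seeing the query. The upper bound is attained by an unweighted random subset that ignores the query, and we also find the optimal dependence of such subsets on $\delta$. Binary classification is easier and takes $\Theta(1/(\lambda\varepsilon))$ examples. Finally, for long enough outputs, every base model needs $\tilde\Omega(\sqrt l/(\lambda\varepsilon))$ examples, however it reads its prompt.

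## 1 Introduction

A pretrained transformer can be adapted to a dataset $D$ by supervised fine-tuning (SFT), or by in-context learning (ICL) on examples from $D$. The context window usually holds only a small part of $D$, so examples are retrieved separately for each query. How many must be retrieved before the prompted model agrees with the fine-tuned one?

Sharma [1] posed this question and gave bounds of order $\varepsilon^{-2}$ that do not depend on the dimension (Theorems 4 and 5 there). The argument for classifiers has two parts. It assumes that the prompted model is close to a classifier trained on the prompt. It then asserts that training on $k$ retrieved examples reproduces the full-data prediction within $O(1/\sqrt k)$.

We keep the assumption and determine the true rate in the second part, for both classification and generation. We add a ridge penalty $\lambda$. Some regularization is needed for a dimension-free statement: any $d+1$ points in general position in $\mathbb R^d$ are linearly separable, so the unpenalized loss on a short prompt generally has no minimizer.

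| Task | Proposed in [1] | Optimal number of examples |
|---|---|---|
| Text generation | $O\big(\frac{l\log V}{\varepsilon^2}\log\frac1\delta\big)$ | $\Theta\big(\frac{\sqrt l}{\lambda^{3/2}\varepsilon}\big)$ |
| Binary classification | $O\big(\frac1{\varepsilon^2}\log\frac1\delta\big)$ | $\Theta\big(\frac1{\lambda\varepsilon}\big)$ |

*Table 1: Prompt sizes. The last column refers to the model of Section 3.*

This paper makes four contributions:

1. A lower bound of $\Omega(\sqrt l/(\lambda^{3/2}\varepsilon))$ against every retrieval rule, even with arbitrary nonnegative weights (Section 5.3).
2. A matching selection rule that never sees the query, with optimal dependence on $\delta$ (Sections 5.2 and 5.4).
3. The tight bound $\Theta(1/(\lambda\varepsilon))$ for binary classification, which separates two labels from three (Section 5.5).
4. A lower bound for arbitrary base models that matches the dependence on $l$ and $\varepsilon$ up to a logarithm (Section 5.6).

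## 2 Related Work

### 2.1 In-Context Learning and Retrieval

Transformers can carry out convex risk minimization in context [2]. Local learning [3] and test-time training on neighbors [4] refit on retrieved examples explicitly. Recent analyses of retrieval bound statistical risk under smoothness assumptions [5] or Gaussian designs [6]. We measure agreement with the fine-tuned model on an arbitrary dataset, and our lower bound covers all retrievers. Theorem 3 is a packing argument, similar in spirit to capacity bounds for prompt tuning [7].

### 2.2 Coresets and Subsampling

Alishahi, Munteanu, Omlor and Phillips [8] show that $\tilde O(1/(\lambda\varepsilon^2))$ samples preserve the ridge logistic objective in any dimension, and that this is nearly optimal for sampling. Optimally subsampled kernel estimators also converge at rate $1/\sqrt k$ [9]. Hanneke et al. [10] study selection for a fixed learner, measured by the loss on the full dataset. None of these subsets depends on the query.

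For our problem, the best earlier dimension-free guarantee we know combines sampling with stability [11] and uses $O(l/(\lambda\varepsilon)^2)$ examples.

### 2.3 Discrepancy and Thinning

Repeated halving gives coresets of size $O(\sqrt d/\varepsilon)$ for losses such as the logistic loss [12], and it underlies kernel thinning [13]. The closest work to our upper bound is that of Carrell et al. [14], whose pairwise halving by the Gram–Schmidt walk [15] we borrow. It preserves a fixed *linear* statistic within $O(1/k)$, while its guarantees in norm depend on approximate rank.

Gong, Choi and Dwivedi [16] thin the training data of kernel ridge regression. Their rate improves on sampling for finite-rank kernels, and they leave a sharper infinite-dimensional rate open. Selecting data by matching gradients appears in [17]. Our addition is a dimension-free bound on the nonlinear effect of refitting, together with a proof that this effect cannot be avoided.

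## 3 Preliminaries

Throughout, $c$ and $C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. We write $\sigma(t)=1/(1+e^{-t})$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

**Definition 1 (Log-Linear Model).** Fix a vocabulary $\{0,\dots,V-1\}$ with $V\ge2$ and an output length $l\ge1$. A *history* $h=(x,y_{<j})$ is a context followed by a partial output. Given positive base probabilities $p_0(v|h)$ and features $\phi(h,v)\in\mathbb R^d$, let
$$p_w(v|h)\propto p_0(v|h)\,e^{\langle w,\phi(h,v)\rangle},\qquad P_w(y|x)=\prod_{j=1}^l p_w(y_j|x,y_{<j}).$$
This covers fine-tuning of the output layer, and of a network whose logits are linearized at the base parameters. An *instance* is such a model together with a dataset $D=\{(x_i,y_i)\}_{i=1}^N$.

**Definition 2 (Fine-Tuning and Refitting).** Let $\ell_i(w)=-\frac1l\log P_w(y_i|x_i)$. For weights $\mu\in[0,\infty)^N$, let $w_\mu$ minimize
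$$J_\mu(w)=L_\mu(w)+\frac\lambda2\|w\|^2,\qquad L_\mu=\sum_i\mu_i\ell_i .$$
A *prompt* $S$ is a list of examples from $D$, possibly with repetitions. We identify it with its vector of relative frequencies, which is zero for the empty list. The fine-tuned parameter is $w_D$, and the error at a query $x$ is
$$\operatorname{err}(\mu,x)=\operatorname{TV}\big(P_{w_\mu}(\cdot|x),\,P_{w_D}(\cdot|x)\big).$$

**Definition 3 (Retrieval and Blind Selection).** The *retrieval error* $E_{\rm ret}(k)$ is the supremum of $\min_{|S|\le k}\operatorname{err}(S,x)$ over instances and queries.

The *blind error* $E_{\rm blind}(k,\delta)$ is the infimum of all $\varepsilon$ with the following property. Every instance has a distribution over prompts of length at most $k$ such that $\Pr[\operatorname{err}(S,x)>\varepsilon]\le\delta$ for each query $x$.

In both definitions $V,l,\lambda$ are fixed, $d$ and $N$ are arbitrary, and instances satisfy Assumption 1.

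**Assumption 1 (Bounded Features).** $\|\phi(h,v)-\phi(h,v')\|\le1$ for all $h,v,v'$.

**Assumption 2 (In-Context Refitting).** Given a prompt $S$ and a query $x$, the base model's output distribution is within total variation distance $\eta$ of $P_{w_S}(\cdot|x)$.

Assumption 2 is our version of the hypothesis in Theorems 3 and 4 of [1]. It serves only to interpret the results: the prompted model's error differs from $\operatorname{err}(S,x)$ by at most $\eta$. For explicit refitting at test time, $\eta=0$.

## 4 Main Theorem

**Theorem 1.** *Let $V^l\ge3$, $0<\lambda\le10^{-3}$, $k\ge1$ and $0<\delta\le\frac14$. Then*
$$E_{\rm ret}(k)\asymp\min\Big\{1,\ \frac{\sqrt l}{\lambda^{3/2}k}\Big\},\tag{1}$$
$$E_{\rm blind}(k,\delta)\asymp\min\Big\{1,\ \frac{\sqrt l}{\lambda k}\Big(\frac1{\sqrt\lambda}+\sqrt{\min\{k,\log(1/\delta)\}}\Big)\Big\}.\tag{2}$$
*The upper bounds use unweighted subsets without repetition. The lower bounds hold even if prompts are replaced by arbitrary nonnegative weights on at most $k$ examples.*

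Rescaling all weights is equivalent to changing the penalty. The lower bound in (1) therefore also holds when the refit uses a different penalty for each query.

## 5 Proof of Theorem 1

We proceed in three steps: (1) relating parameters to output distributions, (2) constructing the prompt, and (3) constructing hard instances for retrieval and for blind selection. We then treat binary classification and arbitrary base models, and assemble the proof in Section 5.7.

### 5.1 From Parameters to Output Distributions

Let $\bar\phi(h,v)=\phi(h,v)-\mathbb E_{v'\sim p_w(\cdot|h)}\phi(h,v')$, which has norm at most $1$. Define
$$K_h(w,\Delta)=\operatorname{KL}\big(p_w(\cdot|h)\,\|\,p_{w+\Delta}(\cdot|h)\big)=\log\mathbb E_{v\sim p_w(\cdot|h)}\,e^{\langle\Delta,\bar\phi(h,v)\rangle}\ \ge 0 .$$

**Lemma 1.** *The following hold for all $w,\Delta,\mu$ and $x$.*

*(a) $\|\nabla\ell_i(w)\|\le1$, and $\ell_i(w+\Delta)-\ell_i(w)-\langle\nabla\ell_i(w),\Delta\rangle$ is the average of $K_h(w,\Delta)$ over the $l$ histories of example $i$.*

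*(b) If $h$ is the history at a uniformly random position of a sample from $P_w(\cdot|x)$, then*
$$\operatorname{TV}\big(P_w(\cdot|x),P_{w+\Delta}(\cdot|x)\big)^2\le\frac l2\,\mathbb E_hK_h(w,\Delta)\le\frac{l\|\Delta\|^2}{16}.$$

*(c) $\|w_\mu-w\|\le\|\nabla J_\mu(w)\|/\lambda$.*

*Proof.* The gradient of $-\log p_w(v|h)$ is $-\bar\phi(h,v)$, and
$$\log\frac{p_w(v|h)}{p_{w+\Delta}(v|h)}=K_h(w,\Delta)-\langle\Delta,\bar\phi(h,v)\rangle.$$
This gives (a). Part (b) follows from Pinsker's inequality, the chain rule for KL divergence, and Hoeffding's lemma, which gives $K_h\le\|\Delta\|^2/8$. Part (c) holds because $J_\mu$ is $\lambda$-strongly convex. ∎

The lower bounds use the following standard estimate, proved in Appendix A.

**Lemma 2.** *If $[p',p'']\subseteq[0,1]$ meets $[\frac14,\frac34]$, then for every $n\ge1$,*
$$\operatorname{TV}\big(\operatorname{Bin}(n,p'),\operatorname{Bin}(n,p'')\big)\ge c\min\{1,\sqrt n\,(p''-p')\}.$$

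### 5.2 Construction of the Prompt

We use the Gram–Schmidt walk of Bansal, Dadush, Garg and Lovett [15]. Given vectors $g_1,\dots,g_m$ of norm at most $1$, it produces random signs $s_j\in\{\pm1\}$ such that
$$\mathbb E\exp\Big\langle u,\sum_js_jg_j\Big\rangle\le e^{20\|u\|^2}\quad\text{for all }u.\tag{3}$$

**Lemma 3.** *Let $S$ consist of $n\ge2$ examples and let $m=\lfloor n/2\rfloor$. There is a random $S'\subset S$ of size $m$ such that, for all $x$ and $p\ge1$,*
$$\big\|\operatorname{TV}\big(P_{w_{S'}}(\cdot|x),P_{w_S}(\cdot|x)\big)\big\|_p\le\frac{C\sqrt l}{\lambda m}\Big(\frac1{\sqrt\lambda}+\sqrt p\Big).$$

*Proof.* If $n$ is odd, discard one example. This changes the gradient of the objective by at most $2/n$, so by Lemma 1 it costs at most $\sqrt l/(2\lambda n)$ in total variation. We may thus assume $n=2m$.

Write $w=w_S$. Pair the examples and apply (3) to $g_j=\frac12(\nabla\ell_{2j-1}(w)-\nabla\ell_{2j}(w))$. From pair $j$, keep the first example if $s_j=1$ and the second otherwise. Put
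$$\xi=-\frac1{\lambda m}\sum_js_jg_j,\qquad \nu=\frac{\sqrt{40}}{\lambda m}.$$
Then $\mathbb Ee^{\langle u,\xi\rangle}\le e^{\nu^2\|u\|^2/2}$ for all $u$. Since $\nabla L_S(w)=-\lambda w$, we also have $\nabla L_{S'}(w)=-\lambda(w+\xi)$.

*The refit is close to $w+\xi$ in norm.* For $T\in\{S,S'\}$, let
$$B_T(u)=L_T(u)-L_T(w)-\langle\nabla L_T(w),u-w\rangle.$$
Each example contributes a nonnegative term, so $0\le B_{S'}\le2B_S$. Completing the square gives
$$J_{S'}(u)=\text{const}+\frac\lambda2\|u-w-\xi\|^2+B_{S'}(u).$$
Comparing $u=w_{S'}$ with $u=w+\xi$, as in the usual duality-gap bound, we obtain
$$\frac\lambda2\|w_{S'}-w-\xi\|^2\le2B_S(w+\xi).$$

For each fixed history, Jensen's inequality gives
$$\mathbb EK_h(w,\xi)\le\log\mathbb E_v\mathbb E\,e^{\langle\xi,\bar\phi(h,v)\rangle}\le\nu^2/2.$$
The histories in $S$ do not depend on the signs, so $\mathbb EB_S(w+\xi)\le\nu^2/2$ by Lemma 1(a). Hence the event $\mathcal A=\{B_S(w+\xi)\le\nu^2\}$ has probability at least $\frac12$. It does not involve the query. We draw the signs conditioned on $\mathcal A$, which guarantees
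$$\|w_{S'}-w-\xi\|\le2\nu/\sqrt\lambda.\tag{4}$$

*A fixed query is insensitive to $\xi$.* Let $Q=\operatorname{TV}(P_w(\cdot|x),P_{w+\xi}(\cdot|x))$. We claim that $\|Q\|_p\le C\nu\sqrt{lp}$ before conditioning. This is trivial if $p\nu^2>1$, so assume $p\nu^2\le1$.

Fix $h$ and put $Z_v=\langle\xi,\bar\phi(h,v)\rangle$. Since $\mathbb E_vZ_v=0$,
$$K_h(w,\xi)\le\mathbb E_v\big[e^{Z_v}-1-Z_v\big]\le\tfrac12\mathbb E_v\big[Z_v^2e^{|Z_v|}\big].$$
Each $Z_v$ is $\nu$-subgaussian, so
$$\|Z_v^2\|_{2p}\le Cp\nu^2,\qquad \|e^{|Z_v|}\|_{2p}\le\big(2e^{2p^2\nu^2}\big)^{1/(2p)}\le C.$$
Hölder's and Minkowski's inequalities give $\|K_h(w,\xi)\|_p\le Cp\nu^2$. The law of $h$ in Lemma 1(b) does not depend on $\xi$. Therefore $\|Q\|_p^2\le\|Q^2\|_p\le Clp\nu^2$, as claimed.

Conditioning on $\mathcal A$ at most doubles $\|Q\|_p$. By (4) and Lemma 1(b), passing from $w+\xi$ to $w_{S'}$ adds at most $\nu\sqrt{l/\lambda}$. ∎

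**Proposition 1.** *Every instance has a random subset $S\subseteq D$ with $|S|\le k$ such that, for each $x$ and $\delta\le\frac14$, with probability at least $1-\delta$,*
$$\operatorname{err}(S,x)\le\frac{C\sqrt l}{\lambda k}\Big(\frac1{\sqrt\lambda}+\sqrt{\log(1/\delta)}\Big).$$
*It also has a fixed subset of size at most $k$ whose error is at most $\sqrt l/(4\lambda\sqrt k)$ at every query.*

*Proof.* If $N\le k$, take $S=D$. Otherwise apply Lemma 3 repeatedly until at most $k$ examples remain. The final size is at least $k/2$, and each size is at least twice the next. The reciprocals of the output sizes thus sum to at most $4/k$.

Lemma 3 holds at each step conditionally on the earlier steps, so the triangle inequality gives
$$\|\operatorname{err}(S,x)\|_p\le \frac{C\sqrt l}{\lambda k}\big(\lambda^{-1/2}+\sqrt p\big).$$
By Markov's inequality, the error exceeds $e$ times this bound with probability at most $e^{-p}$. Take $p=\log(1/\delta)$.

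For the second claim, a uniformly random $k$-subset has $\mathbb E\|\nabla J_S(w_D)\|^2\le1/k$. Choose a subset that meets this bound and apply Lemma 1(b,c). ∎

### 5.3 A Hard Instance for Every Retrieval Rule

In the instance below, every example has two shared feature directions and one private direction. A refit on $k$ examples partly memorizes them through their private directions. This lowers one shared coordinate by a fraction of order $1/(\lambda k)$, and that coordinate has size of order $\lambda^{-1/2}$.

The query compares the two shared coordinates. We tune the instance so that the full dataset already maximizes the query's logit, which prevents reweighting from making up the loss.

**Lemma 4.** *Let $V^l\ge3$ and $\lambda\le10^{-3}$. For every $k$ there are an instance and a query $x$ such that every $\mu\ge0$ with at most $k$ nonzero entries satisfies*
$$\operatorname{err}(\mu,x)\ge c\min\{1,\sqrt l/(\lambda^{3/2}k)\}.$$

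*Proof.* **Step 1: the loss.** Example $i$ has its own context and the response $0^l$. Its features use vectors $u_i$ and $u'$, chosen in Step 2, and $\phi(h,0)=0$ at all of its histories.

- If $V\ge3$, tokens $0$ and $1$ have base probability $\frac13$ each, and the other tokens share the rest. Set $\phi(h,1)=-u_i$, and $\phi(h,v)=-u'$ for $v\ge2$. Put
$$\Lambda(m,m')=\log(1+e^{-m}+e^{-m'}),\qquad g\equiv1.$$
- If $V=2$, then $l\ge2$, and we take $p_0$ uniform. Set $\phi(h,1)=-u_i$ at the first $\lfloor l/2\rfloor$ positions, $-u'$ at the next $\lfloor l/2\rfloor$, and $0$ at any remaining position. With $\beta=\lfloor l/2\rfloor/l\in[\frac13,\frac12]$, put
$$\Lambda(m,m')=\beta\log(1+e^{-m})+\beta\log(1+e^{-m'}),\qquad g=\sigma.$$

In both cases $\ell_i(w)=\Lambda(\langle w,u_i\rangle,\langle w,u'\rangle)+\text{const}$. Both partial derivatives of $\Lambda$ are negative, and
$$\frac{\partial_2\Lambda(m,m')}{\partial_1\Lambda(m,m')}=\exp\int_{m'}^m g .\tag{5}$$
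This ratio equals $e^{m-m'}$ or $(1+e^m)/(1+e^{m'})$, so it is increasing and convex in $m$. On $[0,\infty)$ the function $g$ is nondecreasing and concave, with values in $[\frac12,1]$. In particular, $g(\rho m)\le\rho g(m)$ for $\rho\ge1$ and $m\ge0$.

**Step 2: the parameters.** Let $\tau=\sqrt{\lambda/l}\le1$, and define
$$\Phi_\theta(X,s)=\int_{(1+s)X}^{(1+\theta)X}g=X\int_s^\theta g\big((1+r)X\big)\,dr,$$
$$\mathcal R=\big\{(X,s):\ X\ge0,\ \ 0\le s\le\tau/2,\ \ \Phi_\tau(X,s)\le\log(1+s)\big\}.$$
On $\mathcal R$ we have $X\tau/4\le\Phi_\tau\le\tau/2$, so $X\le2$ and $\mathcal R$ is compact. It contains $(\frac14,\frac\tau4)$, because $\frac{3\tau}{16}\le\frac\tau5\le\log(1+\frac\tau4)$.

Let $(X_*,s_*)$ maximize $X(\tau/2-s)$ over $\mathcal R$, and call the maximum $M$. Then $\tau/16\le M\le\tau$ and $\frac18\le X_*\le2$. Moreover,
$$\Phi_\tau(X_*,s_*)=\log(1+s_*),\tag{6}$$
since otherwise $X_*$ could be increased. Set
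$$Y_*=(1+s_*)X_*,\qquad \omega=-\partial_2\Lambda\big((1+\tau)X_*,Y_*\big),\qquad A=\lambda Y_*/\omega.$$
We have $Y_*\in[\frac18,3]$. In both cases of Step 1 this gives $\omega\in[\frac1{64},\frac12]$, so $\lambda/4\le A\le192\lambda$.

Choose $N\ge\max\{2k,1/(4\tau A)\}$, and define $a>0$ by $a^2=(1+\tau)A-\frac1{4N}$. Then $A\le a^2\le2A$. With orthonormal vectors $e_1,e_2,f_1,\dots,f_N$, put
$$u_i=ae_1+\tfrac12f_i,\qquad u'=\sqrt A\,e_2,\qquad q=\tfrac12\Big(\big(1+\tfrac\tau2\big)\tfrac{\sqrt A}{a}\,e_1-e_2\Big).$$
The query $x$ has the same base probabilities as the examples. At each of its histories, $\phi(h,0)=q$ and all other features vanish. Assumption 1 holds because $\|q\|\le1$ and $\|u_i\|^2+\|u'\|^2\le3A+\frac14\le1$.

**Step 3: stationarity.** A vector $w$ equals $w_\mu$ exactly when $w=\sum_i(\gamma_iu_i+\gamma_i'u')$ with
$$\gamma_i=-\frac{\mu_i}\lambda\,\partial_1\Lambda(m_i,m'),\qquad\gamma_i'=-\frac{\mu_i}\lambda\,\partial_2\Lambda(m_i,m'),\tag{7}$$
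where $m_i=\langle w,u_i\rangle$ and $m'=\langle w,u'\rangle$. For any $w=\sum_i(\gamma_iu_i+\gamma_i'u')$, write $X=A\sum_i\gamma_i$ and $Y=A\sum_i\gamma_i'$. Then
$$m_i=\frac{a^2X}A+\frac{\gamma_i}4,\qquad m'=Y,\qquad\langle w,q\rangle=\frac{(1+\tau/2)X-Y}{2\sqrt A}.\tag{8}$$

For the full dataset, take $\gamma_i=X_*/(AN)$ and $\gamma_i'=Y_*/(AN)$. By (8), $m_i=(1+\tau)X_*$ and $m'=Y_*$. The second equation of (7) holds by the choice of $A$. The first then follows from (5) and (6). Hence the fine-tuned logit is
$$t_*=\langle w_D,q\rangle=\frac M{2\sqrt A}\in\Big[\frac1{450\sqrt l},\ \frac1{\sqrt l}\Big].\tag{9}$$

**Step 4: every sparse refit falls short.** Define $\theta$ by $1+\theta=(a^2+\frac1{4k})/A$, and let $\rho=\sqrt{\theta/\tau}$. Since $N\ge2k$,
$$\rho^2-1=\frac{1/k-1/N}{4A\tau}\ge\frac{\sqrt l}{1536\,\lambda^{3/2}k}.\tag{10}$$
We claim that every $\mu\ge0$ with at most $k$ nonzero entries satisfies
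$$\langle w_\mu,q\rangle\le t_*/\rho.\tag{11}$$

This is clear for $\mu=0$. Otherwise $X,Y>0$, and we write $Y=(1+s)X$. The probability vector $\pi_i=A\gamma_i/X$ has at most $k$ nonzero entries, so $\sum_i\pi_i^2\ge1/k$. By (8), it follows that $\sum_i\pi_im_i\ge(1+\theta)X$. Now (5), (7) and Jensen's inequality give
$$1+s=\sum_i\pi_i\exp\int_Y^{m_i}g\ \ge\ \exp\Phi_\theta(X,s).\tag{12}$$
The weights $\mu$ do not appear in this inequality between $X$ and $s$.

If $s\ge\tau/2$, then $\langle w_\mu,q\rangle\le0$ by (8). If $s<\tau/2$, then $\Phi_\theta(X,s)>0$, so $s>0$ by (12). In that case
$$\log(1+s)\ge\Phi_\theta(X,s)\ge\frac{\theta-s}{\tau-s}\,\Phi_\tau(X,s)\ge\rho^2\,\Phi_\tau(X,s)\ge\Phi_\tau(\rho X,s).$$
The second inequality uses the monotonicity of $g$, and the last uses $g(\rho m)\le\rho g(m)$. Thus $(\rho X,s)\in\mathcal R$, which implies $\rho X(\tau/2-s)\le M$. By (8) and (9), this proves (11).

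**Step 5: total variation.** At the query, the $l$ tokens are independent. With logit $t=\langle w,q\rangle$, each is $0$ with probability $\sigma(t-\log2)$ if $V\ge3$, and $\sigma(t)$ if $V=2$. This probability increases with $t$. For $t\in[0,1]$ it lies in $[\frac14,\frac34]$ and has derivative at least $\frac3{16}$.

By (11), the refit's probability is therefore below the fine-tuned one by at least $\frac3{16}t_*(1-1/\rho)$. Also, $1-1/\rho\ge\frac14\min\{1,\rho^2-1\}$. Apply Lemma 2 to the number of zeros in the output, and use (9) and (10). ∎

### 5.4 The Cost of High Confidence

We use the following *orthogonal instance* with signs $b\in\{\pm1\}^n$. Token $0$ has base probability $\frac12$. At each history of the context $x_i$, the feature $\phi(h,0)$ is the basis vector $e_i\in\mathbb R^n$, and all other features vanish. Example $i$ has response $0^l$ if $b_i=1$, and $1^l$ otherwise.

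Then $\ell_i(w)=\log(1+e^{-b_iw_i})+\text{const}$, so $w_D=t_nb$, where $t_n(1+e^{t_n})=1/(\lambda n)$. Since $1+e^{1/2}<3$,
$$t_n\ge\min\Big\{\frac12,\frac1{3\lambda n}\Big\}.\tag{13}$$

**Lemma 5.** *Let $\delta\le\frac14$ and $r=\min\{k,\lceil\log_2(1/\delta)\rceil-1\}$. There is an instance on which every random $\mu\ge0$ with at most $k$ nonzero entries has a query $x$ with*
$$\Pr\Big[\operatorname{err}(\mu,x)\ge c\min\Big\{1,\frac{\sqrt{lr}}{\lambda k}\Big\}\Big]>\delta.$$

*Proof.* Take the orthogonal instance with $n=4k$ and all signs positive. For each $r$-set $T\subseteq[n]$, add a query with $\phi(h,0)=r^{-1/2}\sum_{i\in T}e_i$ and all other features zero.

A uniformly random $T$ avoids any given set of at most $k$ indices with probability at least
$$\prod_{j=0}^{r-1}\frac{3k-j}{4k-j}\ge2^{-r}>\delta.$$
By averaging, some fixed $T$ avoids the support of $\mu$ with probability greater than $\delta$. On that event the refit has logit $0$ at this query, while the fine-tuned logit is $\sqrt r\,t_n$. Apply (13) and Lemma 2. ∎

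### 5.5 Binary Linear Classification

Theorem 1 excludes only the case $V=2$, $l=1$. Here we consider the classifier of [1], logistic regression with an intercept:
$$P_w(y|x)=\sigma(y\langle w,\bar x\rangle),\qquad y\in\{\pm1\},\quad\|x\|\le1,\quad\bar x=(x,1)/\sqrt2 .$$

**Theorem 2.** *Let $0<\lambda\le1$. If $D$ contains both labels, then every query $x$ has a prompt $S$ of length $k$ with $\operatorname{err}(S,x)\le6/(\lambda k)$. Conversely, for each $k$ there are such a dataset and a query for which every prompt of length at most $k$ has error at least $\frac1{80}\min\{1,1/(\lambda k)\}$.*

The proof applies Maurey's sampling argument [18] at the weighting that maximizes the query's logit. At that weighting, all examples in the support have equal influence, as in optimal design [19]. This makes the loss from sampling a *relative* error.

*Proof.* **Upper bound.** Assume $\lambda k\ge6$, since otherwise the bound is trivial. Put $z_i=y_i\bar x_i$. Choose $q=\pm\bar x$ so that $t=\langle w_D,q\rangle\ge0$, and write $F(\mu)=\langle w_\mu,q\rangle$.

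Every $\langle\bar x_i,\bar x\rangle$ is nonnegative and both labels occur, so $\langle z_i,q\rangle\le0$ for some $i$. Let $S_-$ consist of $k$ copies of this example. Then $w_{S_-}$ is a positive multiple of $z_i$, so $F(S_-)\le0$.

We next find a prompt whose logit is at least almost $t$. The function $F$ is smooth by the implicit function theorem. Let $\mu$ maximize it over probability vectors, so that $F(\mu)\ge t$. Write $w=w_\mu$, $m_i=\langle w,z_i\rangle$ and $\alpha_i=\sigma(-m_i)$. Stationarity reads $\lambda w=\sum_i\mu_i\alpha_iz_i$. Differentiating it gives $\partial F/\partial\mu_i=\alpha_i\langle z_i,u\rangle$, where
$$u=H^{-1}q,\qquad H=\lambda\,\mathrm{Id}+\sum_i\mu_i\alpha_i(1-\alpha_i)z_iz_i^\top .$$
By maximality, these derivatives have a common value $I$ on the support of $\mu$. Hence
$$q=Hu=\lambda u+Iv,\qquad v=\sum_i\mu_i(1-\alpha_i)z_i.$$

Let $\hat\mu$ be any probability vector on that support. Put $\Delta=w_{\hat\mu}-w$ and $\hat\alpha_i=\sigma(-\langle w_{\hat\mu},z_i\rangle)$. Stationarity for $\hat\mu$ gives
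$$F(\hat\mu)=I\Big(\sum_i\hat\mu_i\frac{\hat\alpha_i}{\alpha_i}+\langle v,w+\Delta\rangle\Big).\tag{14}$$
In particular, $F(\mu)=I\big(1+\sum_i\mu_im_i\sigma(m_i)\big)$. Since $m\sigma(m)\ge-1/e$ for all $m$, we get $0\le I\le2F(\mu)$.

Let $B_i=\ell_i(w+\Delta)-\ell_i(w)-\langle\nabla\ell_i(w),\Delta\rangle$. The identity $\log\alpha_i=-m_i-\ell_i(w)$ implies
$$\frac{\hat\alpha_i}{\alpha_i}-1\ge\log\frac{\hat\alpha_i}{\alpha_i}=-(1-\alpha_i)\langle z_i,\Delta\rangle-B_i .$$
With $\hat v=\sum_i\hat\mu_i(1-\alpha_i)z_i$, equation (14) therefore yields
$$F(\hat\mu)\ge F(\mu)-I\Big(\|\hat v-v\|\,\|\Delta\|+\sum_i\hat\mu_iB_i\Big).\tag{15}$$

Let $G=\nabla J_{\hat\mu}(w)$. Lemma 1(c) gives $\|\Delta\|\le\|G\|/\lambda$. Also,
$$0\ge J_{\hat\mu}(w+\Delta)-J_{\hat\mu}(w)=\langle G,\Delta\rangle+\frac\lambda2\|\Delta\|^2+\sum_i\hat\mu_iB_i,$$
so $\sum_i\hat\mu_iB_i\le\|G\|^2/(2\lambda)$.

Now let $\hat\mu$ be the empirical distribution of $k$ independent draws from $\mu$. Both $G$ and $\hat v-v$ are centered averages of $k$ independent vectors of norm at most $1$, so each has mean squared norm at most $1/k$. The bracket in (15) thus has expectation at most $3/(2\lambda k)$. Hence some prompt $S_+$ of length $k$ satisfies
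$$F(S_+)\ge F(\mu)\Big(1-\frac3{\lambda k}\Big)\ge t':=t\Big(1-\frac3{\lambda k}\Big)\ge\frac t2 .$$

Turn $S_-$ into $S_+$ by replacing one example at a time. By Lemma 1(c), each replacement changes $F$ by at most $2/(\lambda k)$. Some prompt $S$ along the way therefore has $|F(S)-t'|\le1/(\lambda k)$. Since $\sigma'\le\frac14$ everywhere and $\sigma'\le e^{-t/2}$ on $[t',t]$,
$$\operatorname{err}(S,x)\le\frac1{4\lambda k}+\frac{3te^{-t/2}}{\lambda k}\le\frac3{\lambda k}.$$

**Lower bound.** First let $\lambda k\ge1$. In one dimension, take one example $(1,+1)$ and $2k-1$ copies of $(-1,-1)$, with query $x=1$. The two feature vectors are orthogonal. If the first example has frequency $\pi$, the logit at the query solves $t(1+e^t)=\pi/\lambda$.

The dataset has $\pi=1/(2k)$, whereas every prompt has $\pi=0$ or $\pi\ge1/k$. For $\pi\le1/k$ the logit lies in $[0,\frac12]$. On this interval, $t(1+e^t)$ has derivative at most $4$ and $\sigma'\ge\frac15$. By monotonicity, every prompt has error at least $1/(40\lambda k)$.

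If $\lambda k<1$, use the instance built for length $\lceil1/\lambda\rceil$. ∎

### 5.6 Arbitrary Base Models

We now drop Assumption 2. The base model may decode its prompt in any way, including through the order of the examples.

**Theorem 3.** *There is $c_0>0$ with the following property. Let $l\ge2$, $0<\lambda\le1$, $0<\varepsilon\le c_0$, and*
$$n=\min\big\{V^{\lfloor l/2\rfloor},\ \lfloor c_0\sqrt l/(\lambda\varepsilon)\rfloor\big\}.$$
*There are a log-linear model and a query $x$ such that, for every map $\mathcal M$ from prompts to output distributions, some dataset $D$ satisfies*
$$\operatorname{TV}\big(\mathcal M(S),P_{w_D}(\cdot|x)\big)>\varepsilon$$
*for all prompts $S$ shorter than $n/(8\log(2n+1))$.*

*Proof.* Use the orthogonal instances with all signs $b\in\{\pm1\}^n$, and add one query $x$. Its first $\lfloor l/2\rfloor$ tokens are uniform and have zero features. Map these prefixes to indices $i\in[n]$ as evenly as possible, so that each index has probability at least $1/(2n)$. The remaining tokens use the base probabilities and features of $x_i$.

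Suppose $b$ and $b'$ differ in at least $n/4$ places. The prefix has the same law under both fine-tuned models, and it selects a differing index with probability at least $\frac18$. The remaining tokens then have logit $t_n$ in one model and $-t_n$ in the other. By (13) and Lemma 2, the two output distributions are at distance at least $c_1\min\{1,\sqrt l/(\lambda n)\}$ for an absolute constant $c_1>0$. With $c_0=c_1/3$, this exceeds $2\varepsilon$.

By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most an $e^{-n/8}$ fraction of the cube. Greedy packing therefore gives at least $e^{n/8}$ sign vectors at pairwise distance at least $n/4$. No prompt achieves error $\varepsilon$ for two of them. There are $2n$ possible examples, and so at most $(2n+1)^k$ prompts of length at most $k$. Serving every dataset requires $(2n+1)^k\ge e^{n/8}$. ∎

Theorem 5 of [1] fills the prompt with samples from the fine-tuned model. To allow arbitrary responses at all $n+1$ contexts, replace $2n$ by $(n+1)V^l$ in the count above. For $V=2$ and small $\lambda$, this gives a lower bound of $\Omega(2^{l/2}/l)$ examples at constant error. No base model can therefore achieve the $\lambda$-free bound of that theorem with uniformly small $\eta$.

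### 5.7 Prompt Sizes and Conclusion of the Proof

**Corollary 1.** *Let $\lambda\le10^{-3}$ and let $\varepsilon$ be below a sufficiently small absolute constant. The worst-case number of retrieved examples needed for error $\varepsilon$ is $\Theta(\sqrt l/(\lambda^{3/2}\varepsilon))$ when $V^l\ge3$. It is $\Theta(1/(\lambda\varepsilon))$ in the setting of Theorem 2.*

*Proof.* Solve for $k$ in Proposition 1 with $\delta=\frac14$, in Lemma 4, and in Theorem 2. ∎

*Proof of Theorem 1.* The two claims of Proposition 1, together with $\operatorname{TV}\le1$, give the upper bound in (2). A random prompt that succeeds with positive probability shows that a good prompt exists, so $E_{\rm ret}(k)\le E_{\rm blind}(k,\delta)$. Taking $\delta=\frac14$ gives the upper bound in (1).

Lemma 4 gives the lower bound in (1), and hence the first term of (2). Lemma 5 gives the second term, because $r\ge c\min\{k,\log(1/\delta)\}$. The larger of the two terms is at least half their sum. ∎

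## 6 Discussion

### 6.1 Theoretical Implications

At fixed $\lambda$, blind selection needs only $O(\sqrt{l\log(1/\delta)}/\varepsilon)$ examples. This is the square root of the bound proposed in [1], with the vocabulary factor removed. Comparing (1) with (2) shows that, in the worst case, seeing the query saves only a constant factor whenever $\delta\ge e^{-1/\lambda}$.

The smaller exponent of $\lambda$ in Theorem 2 does not come from its extra hypotheses. The intercept and the two labels are used only to find an example with $\langle z_i,q\rangle\le0$, and padding the prompt with featureless examples would serve equally well. Lemma 4 already allows such padding, since it only rescales the weights. Its base model is also uniform when $V\le3$.

### 6.2 Practical Implications

In the hard instance, all examples are equally similar to the query. The error comes from partial memorization of whichever examples are selected, so a better similarity measure cannot reduce it. The upper bound suggests balancing gradients at the fine-tuned model as a selection rule.

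### 6.3 Limitations

- **Model class.** We treat log-linear fine-tuning. We do not prove that pretrained transformers satisfy Assumption 2.
- **Selection cost.** Proposition 1 uses $w_D$. It compresses a fine-tuned model into a prompt and does not avoid training.
- **Dimension.** The instance in Lemma 4 has dimension greater than $2k$. Low-dimensional data may allow smaller prompts.
- **Binary prompts.** Theorem 2 allows repeated examples, and its proof does not give an efficient algorithm.

### 6.4 Future Directions

Theorem 3 leaves open whether a base model that does something other than refit can save the factor $\lambda^{-1/2}$. It would also be useful to determine the rate in fixed dimension, and to decide whether Theorem 2 holds without repetition.

## 7 Conclusion

For log-linear models refitted on their prompts, reproducing fine-tuned behavior takes $\Theta(\sqrt l/(\lambda^{3/2}\varepsilon))$ retrieved examples for text generation and $\Theta(1/(\lambda\varepsilon))$ for binary classification. The bounded-context rates proposed in [1] can thus be improved quadratically in accuracy and output length, and no further. A polynomial dependence on the regularization strength is unavoidable.

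## Appendix A: Additional Details

*Proof of Lemma 2.* Choose $p\in[p',p'']\cap[\frac14,\frac34]$, and let $j=\lceil np\rceil$. The function $G(u)=\Pr[\operatorname{Bin}(n,u)\ge j]$ is increasing, with
$$G'(u)=n\Pr[\operatorname{Bin}(n-1,u)=j-1].$$
If $|u-p|\le1/(8\sqrt n)$, then $u\in[\frac18,\frac78]$ and $|j-1-(n-1)u|\le1+\sqrt n/8$. The local de Moivre–Laplace estimate holds uniformly in this range. It gives $G'(u)\ge c\sqrt n$ for all $n$ above an absolute constant $n_0$. For $n\le n_0$, the same bound follows from $G'(u)\ge8^{-n_0}$ after decreasing $c$.

This range of $u$ meets $[p',p'']$ in an interval of length at least $\min\{p''-p',1/(8\sqrt n)\}$. The total variation distance is at least $G(p'')-G(p')$, so integrating $G'$ proves the lemma. ∎
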